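# Waiting Times Determine the Bernstein–von Mises Error for Discretely Observed Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior distribution of the transition matrix of a fixed Markov chain becomes Gaussian as the trajectory grows. Tang, Astfalck and Dunson prove this, without a rate, for discretely observed continuous-time chains whose transition probabilities are bounded below. We determine the expected total variation error of this approximation, up to constant factors, for every finite irreducible chain without deterministic transitions, every initial distribution and every sample size $n$. For Dirichlet priors with bounded parameters, the error has order $\min\{1,(\mathcal W/n)^{1/2}\}$. Here $\mathcal W$ is the sum, over possible transitions, of the mean time that the stationary chain waits to make that transition. The constants do not depend on the chain or its size. When each state has at least three possible transitions, we also determine the error of the best Gaussian approximation, which is governed by mean return times. The two thresholds can differ polynomially. For the nearest-neighbor probabilities of a random walk on a cycle of $m$ states, the posterior is asymptotically Gaussian exactly when $n/m^2\to\infty$, whereas the classical Bernstein–von Mises theorem holds exactly when $n/m^3\to\infty$.

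## 1 Introduction

A continuous-time Markov chain (CTMC) with generator $\mathbf L$, recorded at intervals of length $\Delta$, is a discrete-time chain with transition matrix $\mathbf P=\exp\{\Delta\mathbf L\}$. Tang et al. (2025) base a scalable Bayesian method on the posterior of $\mathbf P$. Their main theorem is a Bernstein–von Mises (BvM) theorem: the expected total variation distance between this posterior and $\mathcal N(\hat{\mathbf P}_n,n^{-1}\mathcal I^{-1}(\mathbf P_0))$ tends to zero. It assumes a fixed number $m$ of states, a fixed true matrix $\mathbf P_0$ with entries exceeding $\varepsilon/m$, and a Dirichlet prior truncated at that level. The intended applications, however, have many states, rare transitions and slow dynamics. A limit theorem for a fixed chain does not say how long such a process must be observed.

Asymptotic theory for a fixed chain goes back to Billingsley (1961) and, for posteriors, to Borwanker et al. (1971). Tang et al. (2025) use a version due to Connault (2014). Recent frequentist developments include Gavrilopoulos et al. (2026) and Bouzebda & Trevezas (2026). Finite-sample work has concentrated on estimation error, using mixing times or spectral gaps (Wolfer & Kontorovich, 2021; Huang & Li, 2024), or a loss for which these can be avoided (*Mixing-agnostic estimation of Markov chains*, 2026). Such bounds do not describe the shape of the posterior.

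More is known for independent observations on $d$ categories. Boucheron & Gassiat (2009) prove a BvM theorem with growing $d$. Katsevich (2023a) obtains an error bound of order $\{d^2/(n\theta_{\min})\}^{1/2}$, where $\theta_{\min}$ is the smallest probability. Ouimet (2021) expands the Dirichlet density around a Gaussian density. Katsevich (2023b) isolates the cubic term of the Laplace approximation and obtains sharp bounds for a multinomial posterior with given counts. Our treatment of the Dirichlet distribution follows her use of this term and of hypercontractivity.

A Markov trajectory adds a difficulty that is absent from these problems. The number of observations in each row is random, depends on the transitions being estimated, and need not concentrate. We show that these fluctuations can dominate the BvM error, and we find their contribution for every chain.

We give three results. Theorem 1 bounds the BvM error above and below by the same function of mean waiting times, so it gives a necessary and sufficient condition for the BvM theorem along any sequence of chains. Theorem 2 does the same for the best Gaussian approximation, and shows that the observed information attains the optimal order. Neither result assumes reversibility, aperiodicity, stationarity, a mixing bound or a lower bound on the positive transition probabilities. To our knowledge, no such characterization has been available for Markov chains. Theorem 3 transfers the approximation to the pseudo-posterior of Tang et al. (2025), and their BvM theorem follows as a special case.

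Sections 2 and 3 define the model and the posterior. Section 4 states the results, Section 5 evaluates them for several CTMCs, and Section 6 concludes. Proofs are in the Appendix.

## 2 Modeling the observed chain

### 2.1 Definition

We observe $X_0,\dots,X_n$ from an irreducible chain on $\{1,\dots,m\}$ with transition matrix $\mathbf P_0$ and stationary distribution $\mu$. The distribution of $X_0$ is arbitrary. The symbols $\mathbb E_x$ and $\mathbb E_\mu$ refer to the chain started at $x$ and from $\mu$.

It is useful to allow entries of a row to be pooled. For each state $p$, fix $d_p$ disjoint sets of destinations whose probabilities under $\mathbf P_0(p,\cdot)$ are positive and sum to one. For each such set $B$ we call $e=(p,B)$ a *cell*, write $e\in p$, and put

$$\theta_e=\mathbf P_0(p,B),\qquad Q_e=\mu_p\theta_e,\qquad \theta_p=(\theta_e)_{e\in p}.$$

The parameter of interest is the vector of cell probabilities. If $\mathbf P_0$ is positive and each entry is a cell, this is the *full matrix*, as in Tang et al. (2025). Taking the positive entries as cells covers chains with known structural zeros. For a sparse generator, one may keep the entries corresponding to direct jumps and pool the rest.

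### 2.2 Waiting times and return times

Let $\tau_e=\min\{t\ge1:X_{t-1}=p,\ X_t\in B\}$. The mean time between successive occurrences of $e$ is $1/Q_e$. Define the total waiting time and the total return time by

$$\mathcal W=\sum_e\mathbb E_\mu\tau_e,\qquad \mathcal R=\sum_e\frac1{Q_e}.$$

Let $T_p=\min\{t\ge0:X_t=p\}$ and $\eta_p=\mathbb E_\mu T_p$. Lemma 2 shows that

$$\frac13\Big(\mathcal R+\sum_pd_p\eta_p\Big)\le\mathcal W\le\mathcal R+\sum_pd_p\eta_p. \tag{1}$$

Thus $\mathcal W$ can greatly exceed $\mathcal R$ when visits to a state come in widely separated bursts.

## 3 Posterior inference

Let $N_e$ count the occurrences of $e$ among the $n$ transitions. Put $N_p=\sum_{e\in p}N_e$ and $\hat\theta_e=N_e/N_p$. Give the rows of $\mathbf P$ independent Dirichlet priors, each supported on the union of its cells, and let $\alpha_e$ be the sum of the prior parameters in cell $e$. Under the likelihood $\prod_t\mathbf P(X_{t-1},X_t)$, the posterior of the cell probabilities is

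$$\Pi_n=\bigotimes_p\mathrm{Dir}\big((N_e+\alpha_e)_{e\in p}\big).$$

With $\Sigma(v)=\mathrm{diag}(v)-vv^\top$, consider the two approximations

$$G_n=\bigotimes_p\mathcal N\Big(\hat\theta_p,\frac{\Sigma(\theta_p)}{n\mu_p}\Big),\qquad
\hat G_n=\bigotimes_p\mathcal N\Big(\hat\theta_p,\frac{\Sigma(\hat\theta_p)}{N_p}\Big).$$

Quantities that are undefined when $N_p=0$ may be chosen arbitrarily. For the full matrix, $G_n$ is $\mathcal N(\hat{\mathbf P}_n,n^{-1}\mathcal I^{-1}(\mathbf P_0))$ on the affine space of matrices with unit row sums. The law $\hat G_n$ uses the observed information instead.

The pseudo-likelihood of Tang et al. (2025) also penalizes the distance from $\mathbf P$ to a matrix $\tilde{\mathbf P}$ built from spectral parameters. Integrating these out against an independent proper prior $\pi$ gives the pseudo-posterior

$$\Pi_n^g(d\mathbf P)\propto e^{g(\mathbf P)}\,\Pi_n(d\mathbf P),\qquad
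g(\mathbf P)=\log\int e^{-\nu\|\mathbf P-\tilde{\mathbf P}\|_{\mathrm F}^2/2}\,\pi(d\tilde{\mathbf P}). \tag{2}$$

## 4 Theoretical results

For probability measures, $\|\Pi-G\|=\sup_A|\Pi(A)-G(A)|$ denotes total variation distance.

### 4.1 Bernstein–von Mises theorem with the Fisher information

**(B1)** The matrix $\mathbf P_0$ is irreducible, and $d_p\ge2$ for every $p$.

**(B2)** For some $a\ge1$, the prior parameters satisfy $0<\alpha_e\le a$ for every cell.

**Theorem 1.** *Under (B1) and (B2), there are constants $c,C>0$, depending only on $a$, such that for every initial distribution and every $n\ge1$,*

$$c\min\Big\{1,\sqrt{\mathcal W/n}\Big\}\le\mathbb E\|\Pi_n-G_n\|\le C\min\Big\{1,\sqrt{\mathcal W/n}\Big\}.$$

*The lower bound remains valid if $G_n$ is given any other data-dependent center.*

In particular, let the state space, matrix, cells and initial distribution vary arbitrarily with $n$, keeping $a$ fixed. Then $\mathbb E\|\Pi_n-G_n\|\to0$ if and only if $\mathcal W/n\to0$.

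The two terms in (1) correspond to two sources of error. The term $\mathcal R$ accounts for the skewness caused by small counts. The term $\sum_pd_p\eta_p$ accounts for replacing the realized row sizes $N_p$ by $n\mu_p$.

### 4.2 The best Gaussian approximation

The second source of error can be removed by estimating the covariance.

**(B3)** Every $d_p$ is at least three. The undirected graph that joins $p$ to $q$ whenever $(p,\{q\})$ is a cell is connected.

Without pooling, the connectivity requirement follows from irreducibility.

**Theorem 2.** *Under (B1)–(B3), there are constants $c,C>0$, depending only on $a$, such that for every initial distribution, every $n\ge1$ and every data-dependent Gaussian law $G_n'$,*

$$\mathbb E\|\Pi_n-\hat G_n\|\le C\min\Big\{1,\sqrt{\mathcal R/n}\Big\},\qquad
\mathbb E\|\Pi_n-G_n'\|\ge c\min\Big\{1,\sqrt{\mathcal R/n}\Big\}.$$

These bounds depend on the chain only through the stationary cell frequencies $Q_e$. There is no burn-in term and no logarithmic factor. In the range $\mathcal R\ll n\lesssim\mathcal W$, the posterior is asymptotically Gaussian but the BvM theorem with the Fisher information fails.

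### 4.3 The full matrix and the pseudo-posterior

For an irreducible generator, all entries of $\exp\{\Delta\mathbf L\}$ are positive. In this case the two thresholds coincide for the full matrix.

**Corollary 1.** *For the full matrix of any positive $\mathbf P_0$ with $m\ge2$, we have $\mathcal R/3\le\mathcal W\le3\mathcal R$. Under (B2), with constants depending only on $a$,*

$$\mathbb E\|\Pi_n-G_n\|\asymp\min\Big\{1,\Big(\sum_{p,q}\frac1{n\mu_p\mathbf P_0(p,q)}\Big)^{1/2}\Big\}.$$

**Theorem 3.** *In the setting of Corollary 1, let $\Pi_n^g\propto e^g\Pi_n$, where $|g(\mathbf P)-g(\mathbf P')|\le\Lambda\sum_{p,q}|\mathbf P(p,q)-\mathbf P'(p,q)|$ for all stochastic matrices $\mathbf P,\mathbf P'$. For $n\ge\mathcal R$,*

$$\mathbb E\|\Pi_n^g-\Pi_n\|\le\frac1m\Big(\Lambda\sqrt{\mathcal R/n}+160\,\mathcal R/n\Big).$$

Hence $\mathbb E\|\Pi_n^g-G_n\|\le C(1+\Lambda/m)\sqrt{\mathcal R/n}$. The lower bound of Corollary 1 also carries over when $\Lambda/m$ and $\mathcal R/n$ are below a constant depending on $a$. If $\pi$ is supported on stochastic matrices, differentiating (2) shows that one may take $\Lambda=\nu$. For any proper $\pi$, the function $g$ is smooth, so some finite $\Lambda$ is available.

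To recover Theorem 1 of Tang et al. (2025), fix $\mathbf P_0$ in $\mathcal T=\{\mathbf P:\min_{p,q}\mathbf P(p,q)>\varepsilon/m\}$. Truncating the prior to $\mathcal T$ moves the posterior by

$$\Pi_n^g(\mathcal T^c)\le\|\Pi_n^g-G_n\|+G_n(\mathcal T^c).$$

The right side tends to zero in expectation, by Theorem 3 and consistency of $\hat{\mathbf P}_n$.

## 5 Applications

### 5.1 Large state spaces and frequent sampling

We first consider the full matrix. If all entries exceed $\varepsilon/m$, then $\mu_p\ge\varepsilon/m$ and $m^4\le\mathcal R\le m^4/\varepsilon^2$. For fixed $\varepsilon$, the error therefore has order $\min\{1,m^2/\sqrt n\}$.

For a metastable example, divide the states into two equal blocks. Let each rate be $1/m$ within a block and $\delta/m$ between blocks, where $0<\delta\le1$, and fix $\Delta$. Entries between blocks equal $(1-e^{-\delta\Delta})/m$, and entries within blocks are at least a constant multiple of $1/m$. The BvM theorem holds exactly when $n\delta/m^4\to\infty$.

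Next, fix an irreducible generator and let $\Delta\to0$. If the shortest directed path of jumps from $p$ to $q$ has length $j$, the exponential series gives $\mathbf P_0(p,q)\asymp\Delta^j$. Let $J$ be the largest such length. The error has order $\min\{1,(n\Delta^J)^{-1/2}\}$, with constants depending on $\mathbf L$ and $a$. A growing time horizon $n\Delta$ is therefore sufficient in general only when every jump has positive rate.

### 5.2 Discretized diffusion

Consider continuous-time simple random walk with total jump rate one on $(\mathbb Z/k\mathbb Z)^D$. Here $k\ge3$, $m=k^D$, and $D$ and $\Delta$ are fixed. Let each of the $2D$ neighbors form a cell, and pool all other destinations. The prior $\mathrm{Dir}(1/m,\dots,1/m)$ satisfies (B2) with $a=1$, and (B3) holds. All cell probabilities are bounded below, so $\mathcal R\asymp m^2$.

By symmetry and the eigentime identity (Aldous & Fill, 2002, Chapter 3), $\eta_p$ is the sum of $1/(1-\lambda)$ over the eigenvalues $\lambda\neq1$ of $\mathbf P_0$. Thus

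$$\eta_p=\sum_{z\ne0}\Big[1-\exp\Big\{-\frac\Delta D\sum_{i=1}^D\Big(1-\cos\frac{2\pi z_i}k\Big)\Big\}\Big]^{-1}\asymp\sum_{z\neq0}\frac{k^2}{|z|^2},$$

where $z$ ranges over the integer points of $(-k/2,k/2]^D$. Theorems 1 and 2 give the following necessary and sufficient conditions.

| Dimension | Some Gaussian approximation is valid | BvM theorem with Fisher information is valid |
|---|---|---|
| $D=1$ | $n\gg m^2$ | $n\gg m^3$ |
| $D=2$ | $n\gg m^2$ | $n\gg m^2\log m$ |
| $D\ge3$ | $n\gg m^2$ | $n\gg m^2$ |

The parameter has dimension of order $m$ in each case. For $D=1,2$, a sample size much larger than the square of the parameter dimension is not enough for the classical theorem.

## 6 Conclusions

Total waiting time determines the accuracy of the BvM theorem for a finite Markov chain, and total return time determines the accuracy of the best Gaussian approximation. Under (B3), the observed information is always optimal up to a constant, while the Fisher information can require a polynomially longer trajectory.

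We have not optimized the constants. The results concern transition probabilities under bounded Dirichlet parameters and Lipschitz reweightings. A comparable characterization for the exact posterior of a constrained generator is not addressed here.

## Appendix A. Technical Proofs

### A.1 Notation and standard facts

Write $P=\mathbf P_0$. Constants $c,C>0$ may change between occurrences, and depend only on $a$ unless stated otherwise. The Euclidean norm is $|\cdot|$. Put

$$w_p=1/\mu_p,\qquad h_p(x)=\mathbb E_xT_p,\qquad t_*=\max_{x,p}h_p(x),\qquad t_{xy}=h_x(y)+h_y(x).$$

The Hellinger distance between densities is defined by $H^2=\int(\sqrt f-\sqrt{f'})^2$. It dominates total variation, and $H^2$ is at most $2$ and is subadditive over products. We also use the following facts.

**(F1) Products** (Kontorovich, 2024, Theorem 1). For probability measures $\Pi_i,G_i$,

$$\Big\|\bigotimes_i\Pi_i-\bigotimes_iG_i\Big\|\ge c\min\Big\{1,\Big(\sum_i\|\Pi_i-G_i\|^2\Big)^{1/2}\Big\}.$$

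The statement for finite spaces implies the general one, by applying it to indicators of sets that attain the marginal distances.

**(F2) Gaussian laws** (compare Devroye et al., 2018). Let $G,G'$ be nondegenerate Gaussian laws on the same affine space. Let $\rho_i$ be the eigenvalues of one precision form relative to the other, and let $\mathsf m$ be the distance between the means in either precision norm. Then

$$H^2(G,G')\le C\Big(\mathsf m^2+\sum_i\log^2\rho_i\Big),\qquad \|G-G'\|\ge c\min\Big\{1,\Big(\sum_i\log^2\rho_i\Big)^{1/2}\Big\}.$$

The first bound follows from the triangle inequality, since the Hellinger affinity is $e^{-\mathsf m^2/8}$ for equal covariances and $\prod_i\cosh(\frac12\log\rho_i)^{-1/2}$ for equal means. For the second, diagonalize both forms and apply (F1). In one dimension with $\rho\le1$, the interval within one standard deviation of the mean of the narrower law gives distance at least $2\Phi(1)-2\Phi(\sqrt\rho)$.

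**(F3) Multinomial covariances.** On $\{x\in\mathbb R^d:\sum_jx_j=0\}$, the precision form of $\Sigma(\theta)/\ell$ is $\ell\sum_jx_j^2/\theta_j$. The determinant of the covariance of the first $d-1$ coordinates is $\ell^{1-d}\prod_j\theta_j$. For a second covariance $\Sigma(\theta')/\ell'$, put $v_j=\ell'\theta_j/(\ell\theta_j')$. The relative eigenvalues $\rho_i$ are those of a compression of $\mathrm{diag}(v_j)$ to a hyperplane. They therefore lie between $\min_jv_j$ and $\max_jv_j$, and

$$\sum_i(\rho_i-1)^2\le\sum_j(v_j-1)^2,\qquad \prod_i\rho_i=\Big(\frac{\ell'}\ell\Big)^{d-1}\prod_j\frac{\theta_j}{\theta_j'}.$$

**(F4) Moments.** A polynomial $F$ of degree at most three in a Gaussian vector satisfies $\mathbb EF^4\le3^6(\mathbb EF^2)^2$ (Janson, 1997, Theorem 5.10). By the Paley–Zygmund inequality, $\mathbb P(F^2\ge\mathbb EF^2/4)\ge c_*$ for an absolute $c_*>0$. A martingale started at zero, with increments $\xi_t$ and predictable quadratic variation $\langle M\rangle_n$, satisfies $\mathbb EM_n^4\le C(\mathbb E\langle M\rangle_n^2+\sum_t\mathbb E\xi_t^4)$ (Hall & Heyde, 1980, Theorem 2.12).

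**(F5) Hitting times** (Aldous & Fill, 2002, Chapter 2; Levin & Peres, 2017, Chapter 10). In any finite irreducible chain, the mean return time to $p$ is $w_p$, and $t_*\le2\max_p\eta_p$. For $x\ne y$, the chain started at $x$ hits $y$ before returning to $x$ with probability $w_x/t_{xy}$. In particular,

$$t_{xy}\ge\max\{w_x,w_y\},\qquad t_{xy}\le\frac1{\mu_xP(x,y)}.$$

### A.2 Supporting Lemmas

The first lemma is deterministic. For a positive array $\beta$ with any number of rows, of lengths $d_p\ge2$, put $b_p=\sum_{e\in p}\beta_e$ and $\bar\theta_e=\beta_e/b_p$. Define

$$\Pi_\beta=\bigotimes_p\mathrm{Dir}(\beta_p),\qquad G_\beta=\bigotimes_p\mathcal N\big(\bar\theta_p,\Sigma(\bar\theta_p)/b_p\big),$$

$$s^2=\sum_e\frac1{\beta_e},\qquad\kappa^2=s^2-\sum_p\frac{3d_p-2}{b_p}.$$

Since $\sum_{e\in p}1/\beta_e\ge d_p^2/b_p$, we have $0\le\kappa\le s$. Moreover,

$$\kappa^2\ge\tfrac29s^2\ \text{ if all }d_p\ge3,\qquad \kappa=|\bar\theta_1-\bar\theta_2|\,s\ \text{ for a single row with }d=2. \tag{3}$$

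**Lemma 1.** *For every Gaussian law $G$, the following hold with absolute constants.*

*(a) $H(\Pi_\beta,G_\beta)\le Cs$ and $\|\Pi_\beta-G_\beta\|\le C(\kappa+s^2)$.*

*(b) $\|\Pi_\beta-G\|\ge c\kappa-Cs^2$.*

*(c) If $\min_e\beta_e\le K$, then $\|\Pi_\beta-G\|\ge c(K)>0$.*

*(d) If all $d_p\ge3$, then $\|\Pi_\beta-G\|\ge c\min\{1,s\}$.*

*Proof.* Use coordinates $z_e=\sqrt{\beta_e}(x_e/\bar\theta_e-1)$, which satisfy $\sum_{e\in p}\sqrt{\beta_e}z_e=0$. Expectations in this proof are under $G_\beta$. The rows are independent, and within a row $\mathbb Ez_ez_{e'}=\mathbb 1\{e=e'\}-(\bar\theta_e\bar\theta_{e'})^{1/2}$.

Let $\Omega=\{|z_e|\le\sqrt{\beta_e}/2\text{ for all }e\}$. Chebyshev's inequality gives $G_\beta(\Omega^c)\le4s^2$. On $\Omega$,

$$\log\frac{d\Pi_\beta}{dG_\beta}=\epsilon_0+\sum_e\Big\{(\beta_e-1)\log\Big(1+\frac{z_e}{\sqrt{\beta_e}}\Big)-\sqrt{\beta_e}z_e+\frac{z_e^2}2\Big\}.$$

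Here $\epsilon_0$ is the log density ratio at $z=0$. The remainder in Stirling's formula for $\log\Gamma(x)$ lies in $(0,1/(12x))$, so $|\epsilon_0|\le s^2/12$. Taylor's theorem writes the right side as $F+\xi$, where

$$F=\sum_e\frac{z_e^3/3-z_e}{\sqrt{\beta_e}},\qquad|\xi|\le C\sum_e\frac{1+z_e^4}{\beta_e},\qquad\mathbb E[|\xi|;\Omega]\le Cs^2.$$

The row constraints give $\sum_e\bar\theta_ez_e/\sqrt{\beta_e}=0$. Hence $F=\sum_e\{z_e^3-3(1-\bar\theta_e)z_e\}/(3\sqrt{\beta_e})$ is a sum of third Hermite polynomials. It is orthogonal to all polynomials of degree at most two, and

$$\mathbb EF^2=\frac23\sum_{e,e'}\frac{(\mathbb Ez_ez_{e'})^3}{\sqrt{\beta_e\beta_{e'}}}=\frac23\sum_p\Big\{\sum_{e\in p}\frac{1-3\bar\theta_e+3\bar\theta_e^2}{\beta_e}-\frac1{b_p}\Big\}=\frac23\kappa^2.$$

(a) Since $F$ is odd and $\Omega$ is symmetric, $\mathbb E[F;\Omega]=0$. Using $1-e^x\le-x$, we get

$$H^2(\Pi_\beta,G_\beta)\le2G_\beta(\Omega^c)-\mathbb E[F+\xi;\Omega]\le Cs^2,$$

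$$\|\Pi_\beta-G_\beta\|\le G_\beta(\Omega^c)+\mathbb E[|F+\xi|;\Omega]\le C(\kappa+s^2).$$

(b) By enlarging $C$, we may assume that $s$ is below a small absolute constant. We may also assume that $G$ has a density on the affine space supporting $G_\beta$, since otherwise the distance is one. On $\Omega$ we then have $\log(d\Pi_\beta/dG)=F+q+\xi$, where $q$ has degree at most two.

Orthogonality gives $\mathbb E(F+q)^2\ge2\kappa^2/3$. By (F4) and Markov's inequality, for a large absolute $C_1$ the event

$$\Omega\cap\{|F+q|\ge\kappa/\sqrt6\}\cap\{|\xi|\le C_1s^2\}$$

has $G_\beta$-probability at least $3c_*/4-4s^2$. By (a), its $\Pi_\beta$-probability is at least $c_*/2$ for small $s$. Integrate $|1-dG/d\Pi_\beta|$ over this event against $\Pi_\beta$, and use $|1-e^{-x}|\ge\frac12\min\{1,|x|\}$.

(c) A coordinate with smallest parameter has a $\mathrm{Beta}(\beta',\beta'')$ law with $\beta'\le\min\{K,\beta''\}$. Its median $x_0$ is at most $1/2$. Its density satisfies $f(x/2)\ge\frac23\,2^{1-K}f(x)$ for $x\le1/2$. It therefore gives $[0,x_0/2]$ mass at least $2\epsilon$, where $\epsilon=2^{-K}/6$.

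Suppose a normal law with distribution function $\Psi$ is within distance $\epsilon$. Then $\Psi(x_0/2)\ge\epsilon$ and $\Psi(x_0)\le2/3$. Since $\Phi^{-1}\circ\Psi$ is affine,

$$\Psi(0)\ge\Phi\{2\Phi^{-1}(\epsilon)-\Phi^{-1}(2/3)\}>0.$$

The Beta law gives no mass to $(-\infty,0]$, which proves (c).

(d) By (b) and (3), there is an absolute $s_1>0$ such that the claim holds for $s\le s_1$. Suppose $s>s_1$. If some $1/\beta_e\ge s_1^2/4$, apply (c).

Otherwise, repeatedly merge two cells of a row having more than three cells, or delete a row having exactly three. Each step is a linear map that preserves the product Dirichlet and Gaussian families and cannot increase total variation. Each lowers $s^2$ by at most $3s_1^2/4$. We therefore reach an array with $s_1/2\le s\le s_1$, to which the first case applies. ∎

We next study the row sizes. First-step analysis gives

$$Ph_p-h_p=w_p\mathbb 1_{\{p\}}-1. \tag{4}$$

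Define the positive semidefinite matrix $\Gamma_{pq}=\sum_x\mu_x\mathrm{Cov}_x\{h_p(X_1),h_q(X_1)\}$. By (4),

$$\Gamma_{pq}=\mu(h_ph_q)-\mu(Ph_p\,Ph_q)=\eta_p+\eta_q+1-h_p(q)-h_q(p)-w_p\mathbb 1\{p=q\}. \tag{5}$$

Put

$$\sigma_p^2=\Gamma_{pp}=2\eta_p+1-w_p\le2\eta_p,\qquad u_p=\frac{N_p}{n\mu_p}-1.$$

**Lemma 2.** *Inequality (1) holds. The following hold for every initial distribution.*

*(a) For $f\ge0$ and $k\ge1$, $(k-t_*)\mu(f)\le\mathbb E\sum_{t=0}^{k-1}f(X_t)\le(k+t_*)\mu(f)$.*

*(b) $\|h_p\|_\infty^2\le6t_*\eta_p$.*

*(c) If $n\ge t_*$, then $\mathbb Eu_p^2\le20\eta_p/n$.*

*(d) If $n\sigma_p^2\ge96t_*\eta_p$, then $\mathbb P\{|u_p|\ge\sigma_p/(4\sqrt n)\}\ge c_0$, for an absolute $c_0>0$.*

*Proof.* Let $e\in p$. After reaching $p$, run excursions from $p$ until one has begun with $e$. By Wald's identity their total mean length is $w_p/\theta_e=1/Q_e$. Hence $\mathbb E_\mu\tau_e\le\eta_p+1/Q_e$. Conversely, $\tau_e\ge T_p$, and $\mathbb P_\mu(\tau_e\le t)\le tQ_e$ gives $\mathbb E_\mu\tau_e\ge1/(2Q_e)$. Summing over cells proves (1).

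(a) By (4),

$$nu_p=h_p(X_n)-h_p(X_0)-M_n,\qquad M_n=\sum_{t=1}^n\{h_p(X_t)-Ph_p(X_{t-1})\}, \tag{6}$$

where $M_n$ is a martingale. Taking expectations with $n=k$ proves (a) for indicators of states, and hence for all $f\ge0$.

(b) Let $h_p$ attain its maximum $h\ge1$ at $x$, and put $k=\lceil h\rceil\le2t_*$. Since $Ph_p\ge h_p-1$, part (a) gives

$$\frac{h^2}2\le\sum_{t=0}^{k-1}(h-t)\le\sum_{t=0}^{k-1}P^th_p(x)\le3t_*\eta_p.$$

(c) We have $\langle M\rangle_n=\sum_{t<n}v(X_t)$, where $v(x)=\mathrm{Var}_x\,h_p(X_1)$ and $\mu(v)=\sigma_p^2$. By (a), $\mathbb EM_n^2\le4n\eta_p$. Then (6) and (b) give $n^2\mathbb Eu_p^2\le12t_*\eta_p+8n\eta_p\le20n\eta_p$.

(d) The hypothesis implies $n\ge48t_*$ and $\|h_p\|_\infty\le\sqrt n\sigma_p/4$. By (a), $\mathbb EM_n^2\ge n\sigma_p^2/2$. The Markov property and two applications of (a) give

$$\mathbb E\langle M\rangle_n^2\le2\,\mathbb E\sum_{t<n}v(X_t)\sum_{t\le t'<n}v(X_{t'})\le8n^2\sigma_p^4.$$

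The increments are bounded by $\|h_p\|_\infty$, so their fourth moments sum to at most $\|h_p\|_\infty^2\mathbb EM_n^2$. Thus (F4) gives $\mathbb EM_n^4\le Cn^2\sigma_p^4$. By Paley–Zygmund, $|M_n|\ge\sqrt n\sigma_p/2$ with probability at least $c_0$. Now apply (6). ∎

A row with two equally likely cells has no skewness, and its size may also be nearly deterministic. The next lemma shows that rows without this degeneracy always account for a fixed fraction of $\mathcal W$. Put $\gamma_p=1$ if $d_p\ge3$. If $d_p=2$, let $\gamma_p$ be the absolute difference of the two cell probabilities. Define

$$R_p=\sum_{e\in p}\frac1{Q_e},\qquad U_p=R_p+d_p\eta_p,\qquad V_p=\gamma_p^2R_p+d_p\sigma_p^2,$$

and let $U=\sum_pU_p$ and $V=\sum_pV_p$. Then $R_p\ge d_p^2w_p$, $V_p\le2U_p$ and $U/3\le\mathcal W\le U$.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that $V\ge2c_1U$.*

*Proof.* The formula for $\sigma_p^2$ gives $U_p\le\frac32R_p+\frac12d_p\sigma_p^2$. If $\gamma_p<1/2$, then $R_p=4w_p/(1-\gamma_p^2)\le16w_p/3$. So in all cases $U_p\le6V_p+8w_p$, and it suffices to prove $\sum_pw_p\le CV$.

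Let the state $o$ minimize $\sigma_p$, and put $w=w_o$. For $p\ne o$, (F5) and (5) give

$$|w_p-w|\le2t_{po}-w_p-w_o=\Gamma_{pp}+\Gamma_{oo}-2\Gamma_{po}\le4\sigma_p^2\le2V_p. \tag{7}$$

Hence $\sum_pw_p\le mw+2V$. It remains to show that $V>\epsilon^2mw$, with $\epsilon=1/100$. Suppose not.

The set $\mathcal A=\{p:V_p\le\epsilon w\}$ then omits at most $\epsilon m$ states. For $p\in\mathcal A$, (7) gives $|w_p/w-1|\le2\epsilon$. Also $\gamma_p<1/2$, since otherwise $V_p\ge R_p/4\ge w_p>\epsilon w$. Every entry in such a row is at most $3/4$, so $\sum_qP(p,q)^2\le3/4$.

Let $\mathsf D=\mathrm{diag}(w_p)$ and $\mathsf H(x,p)=h_p(x)$. Equation (4) reads $(I-P)\mathsf H=\mathbf 1\mathbf 1^\top-\mathsf D$. Since $(I-P)\mathbf 1=0$, equation (5) yields

$$\begin{aligned}(I-P)\Gamma(I-P)^\top&=\mathsf D(I-P)^\top+(I-P)\mathsf D-(I-P)\mathsf D(I-P)^\top\\&=\mathsf D-P\mathsf DP^\top.\end{aligned} \tag{8}$$

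Consider the subspace of vectors $x$ such that both $x$ and $P^\top x$ vanish outside $\mathcal A$. Its dimension is at least $(1-2\epsilon)m$. Let $(x_i)$ be an orthonormal basis of it. Since $\sum_i|P^\top x_i|^2\le\sum_{p\in\mathcal A}\sum_qP(p,q)^2\le3m/4$,

$$\sum_ix_i^\top(\mathsf D-P\mathsf DP^\top)x_i\ge\big\{(1-2\epsilon)^2-\tfrac34(1+2\epsilon)\big\}mw>0.19\,mw.$$

On the other hand, the matrix in (8) is positive semidefinite. On the subspace, this gives $(1-2\epsilon)|P^\top x|^2\le(1+2\epsilon)|x|^2$, and hence $|(I-P)^\top x|\le3|x|$. By (8), the same sum is therefore at most $9\,\mathrm{tr}\,\Gamma\le9V\le9\epsilon^2mw$. This is a contradiction. ∎

From now on $\beta_e=N_e+\alpha_e$, so that $\Pi_n=\Pi_\beta$. When treating one row $p$, we index its cells by $j$ and drop $p$ from $d_p,N_p,b_p,u_p,\gamma_p$. The quantities $s$, $\kappa$ and $G_\beta$ then refer to that row. Let $\Pi^p,G^p$ be its factors in $\Pi_n,G_n$, and put $\delta_p=\|\Pi^p-G^p\|$. Define

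$$\ell=n\mu_p,\qquad\lambda_j=\ell\theta_j,\qquad r^2=\sum_j\frac1{\lambda_j}=\frac{R_p}n,\qquad\chi^2=\sum_j\frac{(N_j-N\theta_j)^2}{\lambda_j^2}.$$

Each $N_j-N\theta_j$ is a martingale with second moment $\theta_j(1-\theta_j)\mathbb EN$. Lemma 2(a) therefore gives

$$\mathbb E\chi^2\le2r^2\qquad(n\ge t_*). \tag{9}$$

Let $\alpha_+=\sum_j\alpha_j$. If $N>0$, then $\bar\theta_j-\hat\theta_j=(\alpha_j-\alpha_+\bar\theta_j)/N$, and so

$$b\sum_j\frac{(\bar\theta_j-\hat\theta_j)^2}{\bar\theta_j}=\frac b{N^2}\Big(\sum_j\frac{\alpha_j^2}{\bar\theta_j}-\alpha_+^2\Big)\le a^2s^2\Big(\frac bN\Big)^2. \tag{10}$$

**Lemma 4.** *Suppose $|u|\le1/4$, $\chi\le1/4$ and $ar^2\le1/16$.*

*(a) $H^2(\Pi^p,G^p)\le C(r^2+\chi^2+du^2)$.*

*(b) If also $\chi\le Ar$, then for any center of $G^p$, with constants depending on $a$ and $A$,*

$$\delta_p\ge c\big(\gamma r+\min\{1,\sqrt d\,|u|\}\big)-Cr^2.$$

*Proof.* Since $r^2\ge d^2/\ell$, we have $\alpha_+/\ell\le ar^2/d$. Thus $b/\ell=1+u+\alpha_+/\ell\in[3/4,4/3]$. Put

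$$y_j=\frac{\bar\theta_j}{\theta_j}-1=\frac\ell b\cdot\frac{N_j-N\theta_j+\alpha_j-\alpha_+\theta_j}{\lambda_j}.$$

Then $|y|\le\frac43(\chi+2ar^2)\le1/2$. Hence $\beta_j/\lambda_j\in[3/8,2]$, and $s\asymp r$.

(a) Apply (F3) to $G^p$ and $G_\beta$. Here $v_j=(b/\ell)/(1+y_j)\in[1/2,8/3]$, so

$$\sum_i\log^2\rho_i\le C\{d(b/\ell-1)^2+|y|^2\}\le C(du^2+\chi^2+r^4).$$

Combine this with (10), (F2) and Lemma 1(a).

(b) Now $|y|\le Cr$. If $d=2$, then $|\bar\theta_1-\bar\theta_2|$ differs from $\gamma$ by at most $|y|$. By (3), for every $d$,

$$c\gamma r-Cr^2\le\kappa\le C(\gamma r+r^2).$$

Lemma 1(b) therefore gives

$$\delta_p\ge c\gamma r-Cr^2. \tag{11}$$

We also have $|\sum_jy_j|\le\gamma\sqrt d\,|y|$. For $d\ge3$ this is Cauchy–Schwarz. For $d=2$, use $\sum_j\theta_jy_j=0$ to write $\sum_jy_j=\sum_j(1-2\theta_j)y_j$. The determinant formula in (F3) now gives

$$\Big(\sum_i\log^2\rho_i\Big)^{1/2}\ge\frac{\big|(d-1)\log(b/\ell)-\sum_j\log(1+y_j)\big|}{\sqrt{d-1}}\ge c\sqrt d\,|u|-C(\gamma r+r^2),$$

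where we used $|\log(1+y_j)-y_j|\le y_j^2$. By (F2), Lemma 1(a) and the triangle inequality,

$$\delta_p\ge c\min\{1,\sqrt d\,|u|\}-C(\gamma r+r^2). \tag{12}$$

A convex combination of (11) and (12), with a sufficiently small fixed weight on (12), proves (b). ∎

The last lemma controls reciprocal counts without requiring the counts to concentrate. Let $\hat s^2=\sum_e1/N_e$, with value $\infty$ if a count is zero. Part (c) uses a voltage function on the trace of the chain, an idea found in Benjamini et al. (2007).

**Lemma 5.** *(a) If $n\ge t_*/2$ and $\mathcal S$ is a fixed nonempty set of cells, then with probability at least $1/2$,*

$$\sum_{e\in\mathcal S}\frac1{\beta_e}\ge c\min\Big\{1,\sum_{e\in\mathcal S}\frac1{nQ_e}\Big\}.$$

*(b) Under (B3), $\mathbb E\min\{1,\hat s\}\le C\sqrt{\mathcal R/n}$.*

*(c) Under (B3), if $n\le t_*/2$, then $\mathbb P(\hat s^2\ge1/8)\ge1/4$.*

*Proof.* (a) Put $\lambda_e=nQ_e$. Lemma 2(a) gives $\mathbb E\beta_e\le3\lambda_e+a$. If some $\lambda_e\le1$ with $e\in\mathcal S$, apply Markov's inequality to that $\beta_e$. Otherwise, with probability at least $1/2$,

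$$\sum_{\mathcal S}\frac{\beta_e}{\lambda_e^2}\le2(3+a)\sum_{\mathcal S}\frac1{\lambda_e}.$$

Conclude from $(\sum1/\lambda_e)^2\le(\sum1/\beta_e)(\sum\beta_e/\lambda_e^2)$.

(b) We may assume $n\ge\mathcal R\ge16$. Put $k=\lfloor n/4\rfloor\ge n/8$. Let $Y_t$ be the cell containing the transition $(X_t,X_{t+1})$. This is an irreducible Markov chain with stationary distribution $(Q_e)$.

Fix $e$. Let $Z',Z''$ be independent copies of the number of visits to $e$ during $[0,k)$ when $Y_0=e$. We first show that

$$\mathbb E\frac1{Z'+Z''}\le\frac1{kQ_e}. \tag{13}$$

Let $Z$ be the corresponding count for the stationary chain. Given $Y_t=e$, the past and future visits form independent renewal processes with the same gap distribution. For $0\le t<k$, the conditional law of $Z$ is therefore stochastically dominated by that of $Z'+Z''$. Thus

$$1\ge\mathbb P(Z\ge1)=\sum_{t<k}Q_e\,\mathbb E[1/Z\mid Y_t=e]\ge kQ_e\,\mathbb E\frac1{Z'+Z''},$$

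which is (13).

Next, from any state, the mean time needed to see every cell is at most $2\mathcal R$. To see this, take a spanning tree of the graph in (B3), and wait for the chain to visit its vertices in the order of a depth-first tour. By (F5), this takes mean time $\sum_{\text{tree}}t_{pq}\le\mathcal R$. When the tour first reaches $p$, pause it and, for each $e\in p$, run excursions from $p$ until one has begun with $e$. These pauses have total mean length $\mathcal R$.

Let $\mathcal C$ be the event that $Y$ visits every cell both during $[0,k)$ and during $[2k,3k)$. By Markov's inequality, $\mathbb P(\mathcal C^c)\le4\mathcal R/k$.

Let $S_1$ be the first visit to $e$, and let $S_2$ be the first visit at or after $\max\{2k,S_1+k\}$. By the strong Markov property, the counts of $e$ in $[S_1,S_1+k)$ and $[S_2,S_2+k)$ have the joint law of $(Z',Z'')$. On $\mathcal C$, these disjoint windows lie in $[0,n)$. Hence (13) gives $\mathbb E[1/N_e;\mathcal C]\le1/(kQ_e)$. Summing over $e$,

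$$\mathbb E\min\{1,\hat s\}\le\sqrt{\mathcal R/k}+4\mathcal R/k\le C\sqrt{\mathcal R/n}.$$

(c) Choose $x,y$ with $\mathbb E_xT_y=t_*$. Since $t_*\le n+t_*\mathbb P_x(T_y>n)$, the time $\zeta=\min\{t\ge T_x:X_t=y\}$ exceeds $n$ with probability at least $1/2$.

Let $\phi(z)=\mathbb P_z(T_y<T_x)$. This function is harmonic outside $\{x,y\}$, with $\phi(x)=0$ and $\phi(y)=1$. Therefore $1-\phi(X_t)$ is a submartingale until $T_x$, and $\phi(X_t)$ is a submartingale from $T_x$ until $\zeta$.

A $[0,1]$-valued submartingale $(Z_t)$ satisfies $\mathbb E(Z_{t+1}-Z_t)^2\le\mathbb EZ_{t+1}^2-\mathbb EZ_t^2$, so its squared increments have total mean at most one. Consequently,

$$\mathbb E\sum_{t<\zeta}\{\phi(X_{t+1})-\phi(X_t)\}^2\le2.$$

With probability at least $1/4$, this sum is at most $8$ and $\zeta>n$. On that event, either $\hat s=\infty$, or we may apply Cauchy–Schwarz along a simple path of cells $e=(p,\{q\})$ joining $x$ and $y$ in the graph of (B3):

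$$1\le\Big(\sum_{\text{path}}|\phi(p)-\phi(q)|\Big)^2\le\hat s^2\sum_{\text{path}}N_e\{\phi(p)-\phi(q)\}^2\le8\hat s^2.\qquad∎$$

### A.3 Proofs of Theorems

**Proof of Theorem 1.** By (1), we may replace $\mathcal W$ by $U$.

*Upper bound.* We may assume $U/n\le1/(16a)$. Then (F5) gives $t_*\le U\le n$, and $ar^2\le1/16$ in every row. Use Lemma 4(a) on the event $\{|u|\le1/4,\ \chi\le1/4\}$, and use $H^2\le2$ on its complement. Markov's inequality, (9) and Lemma 2(c) give

$$\mathbb EH^2(\Pi^p,G^p)\le C(r^2+\mathbb E\chi^2+d\,\mathbb Eu^2)\le CU_p/n.$$

Summing over rows yields $\mathbb E\|\Pi_n-G_n\|\le\{\mathbb EH^2(\Pi_n,G_n)\}^{1/2}\le C\sqrt{U/n}$.

For the lower bound, fix $K=\max\{192/c_1,1280/c_0\}$ and $A=(8/c_0)^{1/2}$. No step below uses the center of $G_n$.

*Lower bound when $n>Kt_*$.* Let $\mathcal G=\{p:V_p\ge c_1U_p\}$. By Lemma 3,

$$\sum_{p\in\mathcal G}U_p\ge\frac12\sum_{p\in\mathcal G}V_p\ge\frac{c_1}2U. \tag{14}$$

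Put $\omega_p=\min\{1,\sqrt{U_p/n}\}$. We claim that there are $c_2,c_3>0$, depending only on $a$, such that

$$\mathbb P(\delta_p\ge c_2\omega_p)\ge c_3\qquad(p\in\mathcal G). \tag{15}$$

Let $r_0$ be a constant, to be chosen small, with $Ar_0\le1/4$ and $ar_0^2\le1/16$. First suppose $r\le r_0$. By Lemma 2(c) and (9), the event $\{|u|\le1/4,\ \chi\le Ar\}$ fails with probability at most $320/K+2/A^2\le c_0/2$. Since $p\in\mathcal G$, one of the following holds.

- $\gamma^2R_p\ge c_1U_p/2$. Then $\gamma r\ge c\omega_p$.
- $d\sigma_p^2\ge c_1U_p/2$. Then $\sigma_p^2\ge c_1\eta_p/2$, so $n\sigma_p^2\ge96t_*\eta_p$. By Lemma 2(d), $\sqrt d\,|u|\ge c\omega_p$ with probability at least $c_0$.

In either case, Lemma 4(b) gives $\delta_p\ge c\omega_p-Cr^2$ with probability at least $c_0/2$, with constants independent of $r_0$. Since $r^2\le r_0\omega_p$, fixing $r_0$ small enough proves (15) for these rows.

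If $r>r_0$, Lemma 5(a) gives $s\ge cr_0$ for this row with probability at least $1/2$. For $d\ge3$, apply Lemma 1(d). For $d=2$, we have $\min_j\beta_j\le2/s^2$, and Lemma 1(c) applies. This completes the proof of (15).

Let $z=\sum_{\mathcal G}\omega_p^2$ and $Z=\sum_{\mathcal G}\omega_p^2\mathbb 1\{\delta_p\ge c_2\omega_p\}$. Then $0\le Z\le z$ and $\mathbb EZ\ge c_3z$, so $\mathbb P(Z\ge c_3z/2)\ge c_3/2$. This step needs no independence between the row counts. By (14), $z\ge c\min\{1,U/n\}$. Given the data, $\Pi_n$ and $G_n$ are product measures, so (F1) gives the required lower bound.

*Lower bound when $n\le Kt_*$.* It suffices to bound the expected distance below by a positive constant. Choose $x\ne y$ with $t_{xy}\ge t_*$, and define

$$\mathcal F=\bigcup_{z\in\{x,y\}}\{N_z\le256K\ \text{ or }\ N_z>128n\mu_z\}.$$

We show that $\mathbb P(\mathcal F)\ge4^{-128K}$. Put $\epsilon_z=w_z/t_{xy}$. If some $\epsilon_z>1/2$, then $128n\mu_z\le256K$ and $\mathcal F$ is certain.

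Otherwise, let $z$ be whichever of $x,y$ the infinite trajectory visits first. By (F5), the conditional probability that it visits $z$ more than $128n\mu_z$ times before reaching the other state is

$$(1-\epsilon_z)^{\lfloor128n\mu_z\rfloor}\ge4^{-128n/t_{xy}}\ge4^{-128K}.$$

On this event, either the other state has count zero or $N_z>128n\mu_z$. So $\mathcal F$ occurs.

For $z\in\{x,y\}$, fix a cell $e\in z$ with $\theta_e\le1/2$. As time increases, $2^{N_e}\exp(-\theta_eN_z)$ is a supermartingale started at one. Since $\log2-1/2>1/6$,

$$\mathbb P(N_e>K',\ N_e>2\theta_eN_z)\le\exp(-K'/6).$$

Choose $K'\ge\max\{a,256K\}$ so that $2\exp(-K'/6)\le4^{-128K}/2$. With probability at least $4^{-128K}/2$, one of the two chosen cells then satisfies one of the following.

- $N_e\le K'$. Then Lemma 1(c) bounds the distance below.
- $a\le N_e\le2\theta_eN_z$ and $N_z>128n\mu_z$.

In the second case, the posterior variance of this coordinate is at most

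$$\frac{\beta_e}{b_z^2}\le\frac{4\theta_e}{N_z}\le\frac{\theta_e}{32n\mu_z},$$

while its variance $\varsigma^2$ under $G_n$ is at least $\theta_e/(2n\mu_z)$. By Chebyshev's inequality, some interval of length $\varsigma$ has posterior probability at least $3/4$. Its Gaussian probability is at most $(2\pi)^{-1/2}$, so the distance is at least $1/3$. ∎

**Proof of Theorem 2.** For the upper bound, suppose $\hat s\le1$, and let $\hat s_p^2=\sum_{e\in p}1/N_e$. In row $p$,

$$0\le b/N-1\le a\hat s_p^2/d,\qquad0\le\beta_j/N_j-1\le a/N_j.$$

Apply (F3) to the row factors of $\hat G_n$ and $G_\beta$. The ratios $v_j=(b/N)^2N_j/\beta_j$ lie in $[(1+a)^{-1},(1+a)^2]$, and $\sum_j(v_j-1)^2\le C\hat s_p^4$. By (10) and (F2), the squared Hellinger distance between these factors is at most $C\hat s_p^2$.

Summing over rows and using Lemma 1(a) with $s\le\hat s$ gives $\|\Pi_n-\hat G_n\|\le C\hat s$. Thus $\|\Pi_n-\hat G_n\|\le C\min\{1,\hat s\}$ for all data, and Lemma 5(b) finishes the upper bound.

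For the lower bound, Lemma 1(d) gives $\|\Pi_n-G_n'\|\ge c\min\{1,s\}$, where $s$ refers to the whole array. If $n\ge t_*/2$, apply Lemma 5(a) to the set of all cells. If $n<t_*/2$, apply Lemma 5(c) together with $s^2\ge\min\{1,\hat s^2\}/(1+a)$. ∎

**Proof of Corollary 1.** By stationarity and (4),

$$\sum_{x,y}\mu_xP(x,y)\{h_p(x)-h_p(y)\}^2=2\mu\{h_p(h_p-Ph_p)\}=2\eta_p.$$

For $x\ne p$, the triangle inequality and Cauchy–Schwarz give

$$h_p(x)\le\frac1m\sum_y\big\{|h_p(x)-h_p(y)|+|h_p(p)-h_p(y)|\big\}\le\frac1m\sum_{x',y}|h_p(x')-h_p(y)|\le\frac{\sqrt{2\eta_p\mathcal R}}m.$$

Averaging over $x$ under $\mu$ yields

$$\eta_p\le2\mathcal R/m^2. \tag{16}$$

The result follows from (1) and Theorem 1. ∎

**Proof of Theorem 3.** We use the martingale of successive Bayesian updates, which Elder (2016) used to prove sub-Gaussian bounds for conjugate priors. Condition on the data and draw a matrix from $\Pi_n$. Given this matrix, draw an infinite independent sample from each row, and reveal the draws by cycling through the rows. The draws determine the matrix, so the Doob martingale of $g$ converges to $g$.

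Before the $k$th draw from row $p$, that row has a law $\mathrm{Dir}(\beta')$ with total parameter $b_p+k-1$. After outcome $j$, it has the law of $(1-B)\vartheta+B\mathbf e_j$. Here $\mathbf e_j$ is the $j$th unit vector, and $\vartheta\sim\mathrm{Dir}(\beta')$ and $B\sim\mathrm{Beta}(1,b_p+k-1)$ are independent. The laws of the other rows are unchanged.

Coupling the outcomes through the same $\vartheta$ and $B$ shows that the martingale increment has conditional range at most $2\Lambda\,\mathbb EB=2\Lambda/(b_p+k)$. Hoeffding's lemma gives

$$\mathrm{KL}(\Pi_n\,\|\,\Pi_n^g)=\log\int e^{g-\Pi_n(g)}\,d\Pi_n\le\frac{\Lambda^2}2\sum_p\sum_{k\ge1}\frac1{(b_p+k)^2}\le\frac{\Lambda^2}2\sum_p\frac1{b_p}.$$

If all $u_p\ge-1/2$, then $\sum_p1/b_p\le2\sum_pw_p/n\le2\mathcal R/(m^2n)$. On this event, Pinsker's inequality gives $\|\Pi_n^g-\Pi_n\|\le(\Lambda/m)\sqrt{\mathcal R/n}$.

Finally, (F5) and (16) give $t_*\le\mathcal R\le n$. By Lemma 2(c) and (16), the complementary event has probability at most $80\sum_p\eta_p/n\le160\mathcal R/(mn)$. ∎
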